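# A Short Proof of Convergence of Local SGD for Over-parameterized Models with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Qin, Yevale, and Etesami showed that Local Stochastic Gradient Descent (SGD) with randomly sampled agents converges at rate $\mathcal O(1/R)$ in $R$ communication rounds, for smooth nonconvex objectives satisfying the strong growth condition. We give a simpler proof. Each round is compared with the Minibatch SGD step that uses the same samples, and the triangle inequality bounds the difference for every realization. This replaces the usual mean-square recursion for the agents' drift. The proof covers the whole stepsize range of the original statement, allows a larger local stepsize, and lowers the constant in the bound from $6$ to $2$.

## I. Introduction

In federated learning, many agents train one model without pooling their data, and communication is often the scarce resource. Local SGD [1], [2] saves communication by letting each agent take $K$ gradient steps between contacts with the server. Under *partial participation*, only a random subset of the agents works in a given round.

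Local SGD is harder to analyze than Minibatch SGD, which evaluates all the gradients of a round at the server's model. After one local step the agents sit at different random points, and their average gradient is a biased estimate of the server's gradient. Standard analyses spend most of their effort on this drift. We show that, for over-parameterized models, a few deterministic lines suffice to control it.

### A. Related Works

The result we reprove is the main theorem of Qin, Yevale, and Etesami [3, Theorem 1]. Its counterpart for full participation is in [4]. The proof in [3] assigns virtual iterates to the idle agents and derives a descent inequality with a mean-square consensus error. It bounds that error by a weighted Young inequality and a recursion over the local steps, and then absorbs it into the descent term. The same division into a descent lemma and a mean-square drift lemma appears, under other assumptions, in [5], [6] and in the recent analysis [7].

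Our argument draws on older ideas. Treating a pass of incremental updates as one gradient step with an error is classical [8]–[10], and [8], [9] combine this view with a growth condition. Unsquared bounds on the local displacement in terms of gradients at the server's model appear in [11] for a proximal method, and in [12] for local steps in linear classification. Bounding the drift by a small multiple of itself and rearranging is also a familiar device; see [13] for a mean-square version. Our last step is the usual calculation for SGD under strong growth [14], [15]. What we add is to apply the incremental viewpoint to the *realized minibatch* of a round, before taking any expectation.

### B. Contributions and Organization

We prove [3, Theorem 1] from one deterministic estimate and one conditional expectation per round. The proof uses no virtual iterates, no mean-square consensus error, no Young inequality, and no induction or conditioning over local steps. We know of no shorter proof in the literature.

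The proof also closes a gap in the constants of [3]. The theorem there allows a local stepsize $\eta_l\le 1/(4KL\rho)$, but the last step of its proof invokes $\eta_l\le 1/(11KL\rho)$. We need only $\eta_l\le 1/(4KL\sqrt\rho)$, which is implied by either condition.

Section II states the assumptions, and Section III contains the complete proof. Section IV gives two variants that the main proof does not depend on. Section V concludes.

## II. Problem Formulation

The setting is that of [3]. Agents $i\in[n]=\{1,\dots,n\}$ seek to minimize

$$
f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(\mathbf x,\xi)],
$$

over $\mathbf x\in\mathbb R^d$, and the minimum value $f^*$ is finite. Each sample loss $f_i(\cdot,\xi)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $\mathbb E_{\xi\sim\mathcal D_i}[\nabla f_i(\mathbf x,\xi)]=\nabla f_i(\mathbf x)$. Hence $f$ is $L$-smooth and satisfies the standard inequality

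$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2. \tag{1}
$$

Over-parameterization enters through the following condition.

**Assumption 1 (Strong Growth Condition).** For some $\rho>0$, all $i\in[n]$, and all $\mathbf x\in\mathbb R^d$,

$$
\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f_i(\mathbf x,\xi)\|^2\le\rho\|\nabla f(\mathbf x)\|^2. \tag{2}
$$

Averaging (2) over $i$ and applying Jensen's inequality gives $\|\nabla f\|^2\le\rho\|\nabla f\|^2$. If $\rho<1$, then $\nabla f\equiv0$ and there is nothing to prove. We therefore take $\rho\ge1$.

## III. Convergence of Local SGD

We analyze Algorithm 1 of [3], restated below. The agent subsets and the data samples are all drawn independently.

> **Algorithm 1: Local SGD with Partial Participation**
>
> Fix $\mathbf x_0$ and stepsizes $\eta_l,\eta_g>0$. In each round $r=0,\dots,R-1$:
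>
> 1. Draw $S_r\subseteq[n]$ uniformly among the subsets of size $S$.
> 2. Each $i\in S_r$ starts at $\mathbf x^i_{r,0}=\mathbf x_r$. For $k=0,\dots,K-1$, it draws $\xi^i_{r,k}\sim\mathcal D_i$ and sets
> $$\mathbf x^i_{r,k+1}=\mathbf x^i_{r,k}-\eta_l\nabla f_i(\mathbf x^i_{r,k},\xi^i_{r,k}).$$
> 3. The server sets
> $$\mathbf x_{r+1}=\mathbf x_r+\frac{\eta_g}{S}\sum_{i\in S_r}(\mathbf x^i_{r,K}-\mathbf x_r).$$

### A. Convergence Rate Analysis

Fix a round $r$. Write $\operatorname{avg}$ for the arithmetic mean over the $SK$ pairs $(i,k)$ with $i\in S_r$ and $0\le k<K$, and let

$$
\mathbf g^i_k=\nabla f_i(\mathbf x^i_{r,k},\xi^i_{r,k}),\qquad
\mathbf u^i_k=\nabla f_i(\mathbf x_r,\xi^i_{r,k}),\qquad
U=\operatorname{avg}\|\mathbf u\|.
$$

With $\gamma=K\eta_g\eta_l$, the round is $\mathbf x_{r+1}=\mathbf x_r-\gamma\operatorname{avg}\mathbf g$. Minibatch SGD on the same samples would use $\operatorname{avg}\mathbf u$ in place of $\operatorname{avg}\mathbf g$. We write $G=\|\nabla f(\mathbf x_r)\|$, and $\mathbb E_r$ for expectation given the history before round $r$.

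**Theorem 1.** Under Assumption 1, run Algorithm 1 with $\eta_g\eta_l\le\frac1{6LK\rho}$ and $\eta_l\le\frac1{4KL\sqrt\rho}$. Then

$$
\min_{0\le r\le R-1}\mathbb E\|\nabla f(\mathbf x_r)\|^2\le\frac{2(f(\mathbf x_0)-f^*)}{K\eta_g\eta_lR}. \tag{3}
$$

For $\eta_g\eta_l=\frac1{6LK\rho}$, the right side equals $12L\rho(f(\mathbf x_0)-f^*)/R$.

Since $\sqrt\rho\le\rho$, this contains [3, Theorem 1], which assumes $\eta_l\le\frac1{4KL\rho}$ and has $6$ and $36$ in place of $2$ and $12$. The following lemma is all we need to know about the local steps.

**Lemma 1.** If $\eta_l\le\frac1{4KL\sqrt\rho}$, then for every choice of agents and samples,

$$
\|\operatorname{avg}\mathbf g\|\le\frac43U,\qquad
\|\operatorname{avg}\mathbf g-\operatorname{avg}\mathbf u\|\le\frac{U}{3\sqrt\rho}.
$$

*Proof.* Let $A=\operatorname{avg}\|\mathbf g\|$. An agent's distance from $\mathbf x_r$ is at most the length of its whole path, so

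$$
\|\mathbf g^i_k-\mathbf u^i_k\|\le L\|\mathbf x^i_{r,k}-\mathbf x_r\|\le L\eta_l\sum_{j=0}^{K-1}\|\mathbf g^i_j\|.
$$

Averaging gives

$$
\operatorname{avg}\|\mathbf g-\mathbf u\|\le KL\eta_lA\le\frac{A}{4\sqrt\rho}. \tag{4}
$$

By the triangle inequality and $\rho\ge1$, we get $A\le U+A/4$, that is, $A\le\frac43U$. This gives the first claim, and substituting it into (4) gives the second. ∎

*Proof of Theorem 1.* By (1) and Lemma 1,

$$
\begin{aligned}
f(\mathbf x_{r+1})-f(\mathbf x_r)
&\le-\gamma\langle\nabla f(\mathbf x_r),\operatorname{avg}\mathbf g\rangle+\frac{L\gamma^2}2\|\operatorname{avg}\mathbf g\|^2\\
&\le-\gamma\langle\nabla f(\mathbf x_r),\operatorname{avg}\mathbf u\rangle+\frac{\gamma GU}{3\sqrt\rho}+\frac89L\gamma^2U^2.
\end{aligned} \tag{5}
$$

The last line involves only gradients at $\mathbf x_r$. Each agent is selected with probability $S/n$, so unbiasedness, Jensen's inequality, and (2) give

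$$
\mathbb E_r[\operatorname{avg}\mathbf u]=\nabla f(\mathbf x_r),\qquad
(\mathbb E_rU)^2\le\mathbb E_r[U^2]\le\mathbb E_r\big[\operatorname{avg}(\|\mathbf u\|^2)\big]\le\rho G^2. \tag{6}
$$

Apply $\mathbb E_r$ to (5) and use $L\gamma\rho\le\frac16$:

$$
\mathbb E_r[f(\mathbf x_{r+1})]-f(\mathbf x_r)\le-\gamma\Big(1-\frac13-\frac4{27}\Big)G^2\le-\frac\gamma2\|\nabla f(\mathbf x_r)\|^2. \tag{7}
$$

In particular, every $\mathbb E[f(\mathbf x_r)]$ lies in $[f^*,f(\mathbf x_0)]$. Taking expectations in (7) and summing over $r$ yields

$$
\frac\gamma2\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf x_r)\|^2\le f(\mathbf x_0)-f^*,
$$

which implies (3). ∎

## IV. Extension to Weaker Assumptions

The sampling rule and the growth condition were used only to obtain (6) and $\rho\ge1$. Both can therefore be relaxed with no further work.

**Proposition 1.** Theorem 1 remains true if Assumption 1 and the sampling rule are replaced by the following conditions.

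- i) For all $\mathbf x$, $\frac1n\sum_i\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f_i(\mathbf x,\xi)\|^2\le\rho\|\nabla f(\mathbf x)\|^2$.
- ii) Given the history before round $r$, the set $S_r$ has size $S$ and contains each agent with probability $S/n$.
- iii) Given that history and $S_r$, each $\xi^i_{r,k}$ has marginal law $\mathcal D_i$.

*Proof.* Condition i) again lets us take $\rho\ge1$. Lemma 1 is deterministic, and i)–iii) give (6). The rest of the proof is unchanged. ∎

The samples within a round may thus be arbitrarily dependent. For example, an agent may reuse one sample for all $K$ steps, or traverse a finite data set in an order that is freshly shuffled each round.

Lemma 1 uses the smoothness of the sample losses. This is a hypothesis of [3], although the calculations there need only the smoothness of the $f_i$. Our argument covers that case too, once lengths are measured in root mean square.

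**Proposition 2.** With Assumption 1 and the independent sampling of Algorithm 1, Theorem 1 remains true if only the functions $f_i$ are assumed $L$-smooth.

*Proof.* Condition on the history before round $r$ and on $S_r$. Let $\|Z\|_*$ be the conditional root mean square of $\|Z\|$, and let $M=\max_{i,k}\|\mathbf g^i_k\|_*$. Each sample is fresh, so (2) and the triangle inequality for $\|\cdot\|_*$ give

$$
\|\mathbf g^i_k\|_*\le\sqrt\rho\,\big(G+L\|\mathbf x^i_{r,k}-\mathbf x_r\|_*\big),\qquad
\|\mathbf x^i_{r,k}-\mathbf x_r\|_*\le\eta_l\sum_{j<k}\|\mathbf g^i_j\|_*.
$$

These inequalities show, successively in $k$, that all the norms are finite. They then give $M\le\sqrt\rho\,G+M/4$. Hence $M\le\frac43\sqrt\rho\,G$ and $L\|\mathbf x^i_{r,k}-\mathbf x_r\|_*\le G/3$.

The conditional mean of $\mathbf g^i_k$ equals that of $\nabla f_i(\mathbf x^i_{r,k})$, so it lies within $G/3$ of $\nabla f_i(\mathbf x_r)$. Averaging over $(i,k)$ and then over $S_r$ gives

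$$
\|\mathbb E_r[\operatorname{avg}\mathbf g]-\nabla f(\mathbf x_r)\|\le\frac G3,\qquad
\mathbb E_r\|\operatorname{avg}\mathbf g\|^2\le\frac{16}9\rho G^2.
$$

Applying $\mathbb E_r$ to the first line of (5) now yields (7), and hence (3). ∎

## V. Conclusion

For the stepsizes considered here, a round of Local SGD is a Minibatch SGD step plus an error that is a small fraction of the mean norm of the minibatch gradients. Under strong growth, the expected norm of this error is at most one third of the true gradient norm. The $\mathcal O(1/R)$ bound of [3] then follows from the ordinary descent calculation for SGD.

We have not treated the separate result of [3] on gossip networks with failing links. There the agents never restart from a common point, and it would be interesting to find an equally direct comparison.
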